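# BOREL SETS WITH ZERO CAVALIERI VARIANCE IN EVERY DIRECTION: EXISTENCE AND SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The variance of the Cavalieri volume estimator is governed by the Fourier decay of the measurement function. We ask how small it can be for one solid in all orientations at once. For hyperplane sections with a given spacing $t$ in $\mathbb R^n$, $n\ge2$, we construct bounded Borel sets of positive volume whose Cavalieri variance is zero in every direction. Any bounded Lipschitz domain becomes such a set after a volume of order at most $t$ is removed. In $\mathbb R^3$ the infimum of the diameters of such sets is $t$, and none of them is convex. We also construct compact solids whose measurement functions are infinitely differentiable in every orientation and every codimension. The two properties exclude each other. For a bounded set of positive volume with zero variance in every direction, the Fourier decay exponent is at most $(n+1)/2$ in a residual set of directions, although it can be infinite outside a set of Hausdorff dimension zero.

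**Keywords:** Cavalieri volume estimation, convex integration, Fourier decay, Radon transform, Steinhaus problem.

## INTRODUCTION

Let $Y\subset\mathbb R^n$ be a bounded Borel set and let $1\le d<n$. An orientation of $(n-d)$-dimensional sections is a linear isometry $A:\mathbb R^d\to\mathbb R^n$. The volume of $Y$ is the integral of the measurement function

$$f_A(u)=\mathcal H^{n-d}\big(Y\cap\{x:A^\top x=u\}\big),\qquad u\in\mathbb R^d. \tag{1}$$

The Cavalieri estimator with spacing $t>0$ is

$$\hat V_t=t^d\sum_{k\in\mathbb Z^d}f_A(tk+U), \tag{2}$$

where $U$ is uniform on $[0,t)^d$; see Baddeley and Jensen (2004) and Cruz-Orive (2024).

Soto (2025a) studies this estimator, and its kernel-weighted versions on perturbed grids, for measurement functions whose Fourier transform is $O(|\xi|^{-s})$ with $s>d/2$. The variance is then $O(t^{2s})$, and Soto (2025b) gives a converse for $d=1$. In that theory the measurement function is an arbitrary member of a function class. For one orientation this loses nothing, since any bounded, nonnegative, compactly supported Borel function is the measurement function of the region under its graph.

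The measurement functions of one solid in different orientations, however, are projections of a single function with values $0$ and $1$. This leads to the question considered here: *how good can one solid be in all orientations at once?* Can it belong to every Fourier-decay class? Can the variance be zero?

The second question is a relative of the Steinhaus problem, which asks for a set that meets every congruent copy of a given pattern in the same amount. Here the pattern is $t\mathbb Z^d\times\mathbb R^{n-d}$. The published answers for measurable sets that we know of are negative:

- there is no bounded measurable Steinhaus set for $\mathbb Z^2$ (Croft, 1982; Beck, 1989);
- there is no measurable one for $\mathbb Z^n$ with $n\ge3$ (Kolountzakis and Wolff, 1999);
- there is no measurable one for a finite pattern with at least two points, or for $\mathbb Z\times\{0\}$ or a line in the plane (Kolountzakis and Papadimitrakis, 2017).

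See also Kolountzakis and Pfander (2026) for integrals over $k$-planes. Beck's argument excludes bounded sets in our problem whenever $d\ge2$.

For $d=1$, the classical Cavalieri design, we show that the answer is positive in every dimension $n\geq2$. Every bounded open set contains a Borel subset with zero variance in all directions, and the volume removed tends to zero with $t$ (Theorem 4.3). As usual, zero variance means that the estimate is correct for almost every shift. In $\mathbb R^3$ the diameter of such a set of positive volume can be arbitrarily close to $t$, but no smaller (Corollary 4.5).

For the first question, the closest result we know is that of Azzam *et al.* (2016), who construct a planar set whose chord-length function is Lipschitz in every direction. They also consider truncated line integrals, which we do not treat. We obtain compact solids whose measurement functions are $C^\infty$ in every orientation, for all $n$ and $d$ (Theorem 5.1). We then prove that no bounded set of positive volume has both properties (Theorem 5.2).

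Both constructions start from a density with values in $[0,1]$ and add fast oscillations until only the values $0$ and $1$ remain. This is the scheme of convex integration (De Lellis and Székelyhidi, 2009), and an iteration of this kind was used by Nazarov and Olevskii (2018) to construct sets with sparse spectrum. The additional difficulty for zero variance is that the constraint is nonlocal: an oscillation at one point must be cancelled by another at distance $t$. The iteration could therefore stall, leaving undecided points that have no undecided partners. We prevent this by maintaining a fractional perfect matching of the undecided mass.

## PRELIMINARIES AND BASIC NOTATION

Throughout, $n\ge2$ and $\mathbb N=\{1,2,\dots\}$. We write $B_r$ for the open ball of radius $r$ about the origin, $\mathbb S$ for the unit sphere, and $d\theta$ for its uniform probability measure. Volume is denoted by $|Y|$, and $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. Since $\hat f_A(\xi)=\hat 1_Y(A\xi)$, Parseval's identity gives

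$$\operatorname{var}(\hat V_t)=\sum_{k\in\mathbb Z^d\setminus\{0\}}|\hat 1_Y(Ak/t)|^2. \tag{3}$$

For $d=1$ an orientation is a vector $\theta\in\mathbb S$, and we write $f_\theta$. We use the following notions.

- The class $\varepsilon_s$ consists of the compactly supported $f\in L^2(\mathbb R^d)$ with $|\hat f(\xi)|\le C(1+|\xi|)^{-s}$ for some $C$, as in Soto (2025a).
- A bounded Borel set is *$t$-exact* if, for $d=1$, the variance in Eq. (3) is zero for every $\theta\in\mathbb S$.
- The space $\mathcal Z$ consists of the real, integrable, compactly supported functions on $\mathbb R^n$ whose Fourier transform vanishes whenever $|\xi|\in\mathbb N$.

By Eq. (3), $Y$ is $1$-exact if and only if $1_Y\in\mathcal Z$. Other spacings follow by scaling. A $t$-exact set is also $t/k$-exact for every $k\in\mathbb N$.

**Example 1** (Wave kernel). Define the distribution $W$ by

$$\hat W(\xi)=\frac{\sin\pi|\xi|}{\pi|\xi|}.$$

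It is rotation invariant. By the Paley–Wiener–Schwartz theorem (Hörmander, 1990, Theorem 7.3.1), the convex hull of its support is $\bar B_{1/2}$. Thus $W*b\in\mathcal Z$ for every real $b\in C_c^\infty(\mathbb R^n)$. Let $\sigma$ be the uniform probability measure on $\frac12\mathbb S$. For $n=3$ we have $W=\sigma$.

The next lemma is the argument of Beck (1989), included to explain the restriction to $d=1$.

**Lemma 2.1.** *If $d\ge2$, $t>0$, and $Y$ is bounded with $|Y|>0$, then the variance in Eq. (3) is positive for some orientation.*

*Proof.* Otherwise, taking $t=1$, the function $\tau\mapsto\hat 1_Y(\tau\theta)$ vanishes at all nonzero numbers $\sqrt{a^2+b^2}$ with $a,b\in\mathbb Z$. Those with $1\le a\le N$ and $0\le b\le\sqrt{2a}$ are distinct, so there are at least $cN^{3/2}$ zeros in $[0,N+1]$. The function is entire of exponential type and nonzero at the origin, so Jensen's formula allows only $O(N)$ zeros there. □

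We need a slightly strengthened form of weak convergence. For bounded continuous $u$, put

$$[u]=\sup_{x\in\mathbb R^n}\ \sup_\varphi\Big|\int_{\mathbb S}\varphi(\theta)\,u(x-\theta)\,d\theta\Big|,$$

where $\varphi$ ranges over the $1$-Lipschitz functions with $|\varphi|\le1$. We write $u_k\rightsquigarrow u$ if the $u_k$ are continuous, uniformly bounded and supported in a common compact set, and $[u_k-u]\to0$.

**Lemma 2.2.**

(i) *If $u_k\rightsquigarrow0$ and $a\in C_c(\mathbb R^n\times\mathbb S)$, then $\int a(x,\theta)u_k(x-\theta)\,d\theta\to0$ uniformly in $x$.*

(ii) *If $u_k\rightsquigarrow0$ and $a\in C(\mathbb R^n)$, then $au_k\rightsquigarrow0$ and $\int au_k\to0$.*

(iii) *If $a\in C_c(\mathbb R^n)$, $\omega\ne0$, and $\beta$ is continuous and $1$-periodic, then $a(x)\beta(\nu\,\omega\cdot x)\rightsquigarrow a(x)\int_0^1\beta$ as $\nu\to\infty$.*

*Proof.* Lipschitz functions are dense in $C(\mathbb S)$. Hence $u_k\rightsquigarrow0$ implies that $\int\varphi(\theta)u_k(x-\theta)d\theta\to0$ uniformly in $x$ and in $\varphi$ from any relatively compact subset of $C(\mathbb S)$. With the Arzelà–Ascoli theorem, this gives (i) and the first part of (ii). For the second part, take $\varphi=1$ and integrate in $x$.

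For (iii), approximate $\beta$ by trigonometric polynomials. As $\omega\cdot\theta$ has a probability density, the Riemann–Lebesgue lemma gives $\int\varphi(\theta)e^{i\nu\omega\cdot\theta}d\theta\to0$. This convergence is again uniform on relatively compact subsets of $C(\mathbb S)$. □

## BALANCED DENSITIES

Let $G$ be a nonempty bounded open set and put $\Omega=G+\frac12\mathbb S$. We call $G$ *admissible* if $G+\operatorname{supp}W\subset\Omega$. This always holds for $n=3$. In any dimension it holds when $G$ is a union of open balls of radius at least $1$.

An *edge* is a pair $(z,\theta)\in G\times\mathbb S$, viewed as the unit segment with endpoints $z\pm\theta/2$. An *edge function* is a continuous function $m$ on $G\times\mathbb S$ that is even in $\theta$. We extend it by zero. For $m$ bounded or nonnegative, define

$$\mathcal Mm(x)=\int_{\mathbb S}m(x-\theta/2,\theta)\,d\theta,$$

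the total weight of the edges ending at $x$. By Fubini's theorem,

$$\int\varphi\,\mathcal Mm=\frac12\iint m(z,\theta)\big(\varphi(z+\theta/2)+\varphi(z-\theta/2)\big)\,dz\,d\theta. \tag{4}$$

A continuous function $D$ on $\mathbb R^n$ is *balanced* if $D=\mathcal Mm$ for a strictly positive edge function $m$. A *balanced density* is a continuous $p\in\mathcal Z$ such that $0\le p<1$ and $p(1-p)$ is balanced. It is positive exactly on $\Omega$.

The first lemma uses odd cycles to correct errors in a matching.

**Lemma 3.1.** *For every compact $K\subset\Omega$ there are a compact $L\subset G$, a constant $C$, and a linear map $e\mapsto m_e$ with the following property. If $e$ is continuous and supported in $K$, then $m_e$ is an edge function supported in $L\times\mathbb S$, and*

$$\mathcal Mm_e=e,\qquad\|m_e\|_\infty\le C\|e\|_\infty.$$

*Proof.* By a partition of unity, it suffices to treat functions supported near a given point $x_0=z+\theta/2$, where $z\in G$.

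For odd $N\ge3$, consider the regular star polygon with $N$ unit sides, each subtending the angle $\pi-\pi/N$ at the centre. Its circumradius is $r_N=1/(2\cos\frac{\pi}{2N})$, and the midpoints of its sides are at distance $\frac12\tan\frac\pi{2N}$ from the centre. Place it with a vertex at $x_0$ and with centre $x_0-r_N\theta$. For large $N$ we obtain a closed walk $x_0,x_1,\dots,x_N=x_0$ with unit steps $\theta_i=x_{i+1}-x_i$ and midpoints $z_i\in G$.

Choose a neighbourhood of $x_0$ and a continuous probability density $\rho$ on $SO(n)$, concentrated near the identity. Take both so small that the points $y+R(z_i-x_0)$ stay in a compact subset of $G$, for $y$ in the neighbourhood and $R\in\operatorname{supp}\rho$. For $e$ supported in the neighbourhood, consider the signed measure

$$\Psi\mapsto\sum_{i=0}^{N-1}(-1)^i\iint e(y)\rho(R)\,\Psi\big(y+R(z_i-x_0),R\theta_i\big)\,dR\,dy.$$

Its density at $(z,\theta)$ is the alternating sum of the averages of $\rho(R)e(z-R(z_i-x_0))$ over the cosets $\{R:R\theta_i=\theta\}$. This density is continuous and bounded by $N\|\rho\|_\infty\|e\|_\infty$. Let $m_e$ be its even part in $\theta$.

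In Eq. (4) the alternating sum along each moved polygon telescopes. Since $N$ is odd, the result is $\int\varphi\,\mathcal Mm_e=\int\varphi e$ for every continuous $\varphi$. □

**Lemma 3.2.** *Let $D$ be balanced and let $K\subset\Omega$ be compact. Let $h_k$ be continuous functions, equal to $1$ outside $K$, with $C_0^{-1}\le h_k\le C_0$ and $h_k-1\rightsquigarrow0$. Then $h_kD$ is balanced for all large $k$.*

*Proof.* Write $D=\mathcal Mm$ with $m>0$. For $\zeta\in C_c(G)$ with $0\le\zeta\le1$, put

$$m_k=m\cdot\big(\zeta(z)\,h_k(z+\theta/2)\,h_k(z-\theta/2)+1-\zeta(z)\big)\ge C_0^{-2}m.$$

Then $h_kD-\mathcal Mm_k=e_k'+e_k''$, where

$$e_k'=(h_k-1)\big(D-\mathcal M(\zeta m)\big),$$

$$e_k''(x)=-h_k(x)\int(\zeta m)(x-\theta/2,\theta)\,\big(h_k(x-\theta)-1\big)\,d\theta.$$

The function $e_k'$ is supported in $K$. As $\zeta$ increases to $1_G$, Dini's theorem shows that $D-\mathcal M(\zeta m)\to0$ uniformly on $K$. By Lemma 3.1, we may therefore fix $\zeta$ so that $|m_{e_k'}|\le m/(3C_0^2)$ for every $k$.

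The functions $e_k''$ are supported in the compact set $\operatorname{supp}\zeta+\frac12\mathbb S\subset\Omega$, and they tend to zero uniformly by Lemma 2.2(i). Lemma 3.1, applied to this second compact set, gives $|m_{e_k''}|\le m/(3C_0^2)$ for large $k$. The edge function $m_k+m_{e_k'}+m_{e_k''}$ is then strictly positive, and $\mathcal M$ maps it to $h_kD$. □

We now show that balanced densities exist. The next proof uses the passage between dimensions familiar from the turning bands method (Matheron, 1973).

**Lemma 3.3.** *For some $R\ge1$ there is a smooth probability density $\phi\in\mathcal Z$ that is positive exactly on $B_R$.*

*Proof.* Let $l=\lfloor n/2\rfloor$ and

$$P(s)=\cos^{2l}(\pi\sqrt s)=\prod_{j\ge1}\Big(1-\frac{s}{(j-1/2)^2}\Big)^{2l}.$$

On $[0,1/4]$ each linear factor is nonnegative and decreasing, so $(-1)^lP^{(l)}\ge0$ there. Consider the nonnegative radial function $(-1)^lP^{(l)}(|x|^2)1_{\{|x|\le1/2\}}$ on $\mathbb R^{2l+1}$.

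We have $\int_{\mathbb R^2}F(s+|y|^2)dy=\pi\int_s^\infty F$, and $P$ vanishes to order $2l$ at $1/4$. Integrating out two variables at a time therefore gives the marginal $\pi^l\cos^{2l}(\pi u)1_{\{|u|\le1/2\}}$. Its Fourier transform vanishes at all integers greater than $l$.

Project the radial function onto $\mathbb R^n$. Convolve it with uniform measures on $l$ spheres, whose radii are chosen so that their Fourier transforms vanish at $|\xi|=1,\dots,l$, respectively. The result is a nonnegative radial element of $\mathcal Z$. Finally, convolve with a smooth radial function that is positive exactly on a sufficiently large open ball and zero elsewhere, and normalize. □

**Proposition 3.4.** *There are $c,C>0$, depending only on $n$, with the following property. For every bounded open set $Y_0$ there is a function $p$ such that*

$$|Y_0|-\int p\le C\int_{Y_0}e^{-c\operatorname{dist}(x,\partial Y_0)}dx,$$

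*and $p$ is either zero or a smooth balanced density for an admissible $G$ with $\Omega\subset Y_0$.*

*Proof.* Regard $\phi$ as an edge function on $B_R\times\mathbb S$. Then $\Phi=\mathcal M\phi=\sigma*\phi$ is a smooth probability density in $\mathcal Z$, positive exactly on $B_{R+1/2}$. We first construct a bounded linear operator $T$, from $C(\bar B_{R+1/2})$ to the bounded edge functions on $B_R\times\mathbb S$, such that

$$\mathcal M(\phi\,Te)=\Phi e. \tag{5}$$

Put $R_1=(R^2+1/4)^{1/2}$ and fix $R_2\in(R_1,R+1/2)$. The endpoints $x,y$ of an edge satisfy $|x|^2+|y|^2=2|z|^2+1/2<2R_1^2$, so one of them lies in $B_{R_1}$. Let $\rho$ be a continuous cutoff that vanishes on $B_{R_1}$ and equals $1$ outside $B_{R_2}$, and put $T_0e=(\rho e)(x)+(\rho e)(y)$. The remainder $e'=\Phi e-\mathcal M(\phi\,T_0e)$ is supported in $\bar B_{R_2}$. By Lemma 3.1, the operator $Te=T_0e+m_{e'}/\phi$ is bounded and satisfies Eq. (5).

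Choose $c>0$ with $\|T\|(e^{c(R+1)}-1)<1$, and define

$$g(v)=1-\exp\big(-c\,(\operatorname{dist}(v,Y_0^c)-R-1)_+\big),\qquad p=\Phi*g.$$

Since $\int p=\int g$, the stated inequality holds with $C=e^{c(R+1)}$.

Suppose that $g\ne0$. The set $G=\{g>0\}+B_R$ is admissible, and $\Omega=\{g>0\}+B_{R+1/2}\subset Y_0$. Moreover $p\in\mathcal Z$ and $0\le p<1$. The function $\log(1-g)$ is $c$-Lipschitz. As $1-p=\Phi*(1-g)$, so is $\log(1-p)$. By the choice of $c$, the edge functions

$$\psi_v=1-p(v)+T\big[p(v)-p(v+\cdot)\big]$$

are therefore strictly positive. They depend continuously on $v$ in the supremum norm, and Eq. (5) gives $\mathcal M(\phi\psi_v)(x)=\Phi(x)(1-p(v+x))$. Consequently

$$m(z,\theta)=\int g(v)\,(\phi\psi_v)(z-v,\theta)\,dv$$

is a strictly positive edge function on $G\times\mathbb S$, and $\mathcal Mm=p(1-p)$. □

**Example 2** (Spherical shell). Let $n=3$ and $G=B_\epsilon$ with $0<\epsilon<1/2$. Then $\Omega=\{x:||x|-1/2|<\epsilon\}$. Let $r$ and $s$ be the norms of the endpoints of an edge, and put

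$$Q(r,s)=\epsilon^2+\tfrac14-\tfrac12(r^2+s^2)=\epsilon^2-|z|^2,\qquad F(r)=Q(r,1-r)=\epsilon^2-(r-\tfrac12)^2.$$

For $x\in\Omega$ with $|x|=r$, the variable $s=|x-\theta|$ has density $s/(2r)$ on $[1-r,1+r]$. Hence, for a symmetric polynomial $\kappa$,

$$\mathcal M\Big(\frac{\kappa(r,s)}{rs}\Big)=\frac1{2r^2}\int_{1-r}^{s_*}\kappa(r,s)\,ds,$$

where $s_*$ is the positive root of $Q(r,\cdot)$. The choice $\kappa=2rs$ gives $F/r$. The choice $\kappa=-2\partial_r\partial_sH$, with $H=(r+s-1)Q^2$, gives $F^2/r^2$.

Thus $p=2\delta\,\sigma*1_G$, which equals $\delta F(|x|)_+/|x|$, is a continuous element of $\mathcal Z$, and

$$p(1-p)=\mathcal M\Big(2\delta+2\delta^2\,\frac{\partial_r\partial_sH}{rs}\Big).$$

Since $r,s\ge1/2-\epsilon$, the function $p$ is a balanced density for all small $\delta>0$.

## EXACT SETS

In the next two statements, $G$ is a fixed admissible set. We first build oscillations in $\mathcal Z$ whose mean square is prescribed by an edge function.

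**Lemma 4.1.** *Let $q\ge0$ be a compactly supported edge function with $\mathcal Mq\le1$. Let $\Omega'$ be an open set containing both endpoints of every edge in $\operatorname{supp}q$. There are smooth $w_k\in\mathcal Z$, supported in a common compact subset of $\Omega$, such that:*

(i) $|w_k|\le1_{\Omega'}+1/k$;

(ii) *$w_k\rightsquigarrow0$ and $w_k^2\rightsquigarrow c_n\mathcal Mq$, where $c_n=1/(12\cdot3^n)$;*

(iii) *$|\hat w_k(r\theta)|\le2^{-k}(1+|r|)^{-k}$ for all $r\in\mathbb R$ and all $\theta$ outside a finite union of spherical caps whose radii $r_i$ satisfy $\sum r_i^{1/k}\le2^{-k}$.*

*Proof.* We begin with a single wave packet. For real $b\in C_c^\infty(G)$, $\theta\in\mathbb S$ and an even integer $\lambda>0$, let

$$v=2\pi i\lambda\,W*\big(b\,e^{2\pi i\lambda\theta\cdot x}\big).$$

Then $\operatorname{Re}v\in\mathcal Z$, its support lies in $\operatorname{supp}b+\operatorname{supp}W\subset\Omega$, and

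$$\hat v(\lambda\theta+\eta)=2i\lambda\,\frac{\sin\pi|\lambda\theta+\eta|}{|\lambda\theta+\eta|}\,\hat b(\eta).$$

Since $\lambda\le|\lambda\theta+\eta|+|\eta|$, this is bounded by $2(1+\pi|\eta|)|\hat b(\eta)|$. As $\lambda\to\infty$ it tends to $2i\sin(\pi\theta\cdot\eta)\hat b(\eta)$. Dominated convergence gives

$$\operatorname{Re}v(x)-\big(b(x+\theta/2)-b(x-\theta/2)\big)\cos(2\pi\lambda\theta\cdot x)\to0\quad\text{uniformly}. \tag{6}$$

If the direction of $\xi$ is at distance at least $\lambda^{-1/2}$ from $\theta$, then $|\xi-\lambda\theta|\ge\frac12\max(\lambda,|\xi|)^{1/2}$. For such $\xi$ and every $M$,

$$|\hat v(\xi)|\le C_{b,M}\max(\lambda,|\xi|)^{-M}. \tag{7}$$

Now fix $k$. We superpose finitely many packets in such a way that their leading terms do not overlap. Rational points are dense in $\mathbb S$. So there are rational unit vectors $\theta_i$ and positive weights $\alpha_i$, finite in number, such that

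$$q^*(x)=\sum_i\alpha_i\big(q(x+\theta_i/2,\theta_i)+q(x-\theta_i/2,\theta_i)\big)$$

is uniformly within $1/k$ of $2\mathcal Mq$. In particular $q^*\le3$. Take a large integer $N$ with $N\theta_i/2\in\mathbb Z^n$ for all $i$.

Consider the finitely many edges $e=(z_e,\theta_e)$ with $z_e\in N^{-1}\mathbb Z^n$, $\theta_e=\theta_i$ for some $i$, and weight $q_e=\alpha_iq(z_e,\theta_i)>0$. Their endpoints lie in $N^{-1}\mathbb Z^n$, and the total weight at each lattice point is at most $3$. Say that two edges *conflict* if they have endpoints at $\ell^\infty$-distance at most $1/N$. The edges in conflict with a given edge, itself included, have total weight at most $\Lambda=6\cdot3^n$.

We can therefore choose, one edge at a time, finite unions of open intervals $J_e\subset(0,1)$ of length $q_e/\Lambda$ that are disjoint for distinct conflicting edges. Let $\beta_e$ be smooth, $1$-periodic and supported in $J_e+\mathbb Z$, with $0\le\beta_e\le1$ and $\int_0^1\beta_e^2=q_e/(2\Lambda)$. Fix a real $\psi\in C_c^\infty((-1,1)^n)$ with $\sum_{j\in\mathbb Z^n}\psi^2(\cdot-j)=1$. For a multiple $\nu$ of $N$, put

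$$b_e(z)=\psi(N(z-z_e))\,\beta_e(\nu z_1),$$

where $z_1$ is the first coordinate of $z$.

The factor $\beta_e(\nu z_1)$ is invariant under translation by $\theta_e/2$. For large $N$, the functions $b_e(\cdot\pm\theta_e/2)$, over all edges and both signs, therefore have disjoint supports contained in $\Omega'$. Also, the supports of the $b_e$ lie in a compact subset of $G$ that does not depend on $k$. Thus

$$u=\sum_e\big(b_e(x+\theta_e/2)-b_e(x-\theta_e/2)\big)\cos(2\pi\lambda\theta_e\cdot x)$$

satisfies $|u|\le1_{\Omega'}$. By Lemma 2.2(iii), as $\lambda\to\infty$,

$$u\rightsquigarrow0,\qquad u^2\rightsquigarrow\frac12\sum_{e,\pm}b_e^2(x\pm\theta_e/2).$$

As $\nu\to\infty$, the last expression converges in the same sense to

$$\frac1{4\Lambda}\sum_{e,\pm}q_e\,\psi^2\big(N(x\pm\theta_e/2-z_e)\big).$$

As $N\to\infty$, this tends uniformly to $q^*/(4\Lambda)$, which is within $1/k$ of $c_n\mathcal Mq$.

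Let $w_k$ be the sum of the real parts of the packets associated with $(b_e,\theta_e,\lambda)$. Choose first $N$, then $\nu$, and then $\lambda$ sufficiently large. Eq. (6) gives (i), together with $[w_k]\le1/k$ and $[w_k^2-c_n\mathcal Mq]\le2/k$. Eq. (7) gives (iii), with caps of radius $\lambda^{-1/2}$ about the points $\pm\theta_i$. □

**Proposition 4.2.** *Let $p$ be a balanced density and let $\epsilon>0$. There is a $1$-exact Borel set $Y\subset\Omega$ with $\big||Y|-\int p\big|\le\epsilon$. If $p$ is smooth, then $Y$ can be chosen so that $f_\theta\in\bigcap_s\varepsilon_s$ for all $\theta$ outside a set of Hausdorff dimension zero.*

*Proof.* We first describe one step of the iteration. Write $D=p(1-p)=\mathcal Mm$ with $m>0$, and put

$$\Delta=\int D=\iint m,\qquad\eta=\frac{\Delta}{8|\Omega|},\qquad\Omega'=\{D>\eta\}.$$

By Eq. (4), the edges with an endpoint outside $\Omega'$ have $m$-mass at most $2\eta|\Omega|=\Delta/4$. So there is a compactly supported edge function $q$ with $0\le q\le m$ and $\iint q\ge\Delta/2$, whose support contains only edges with both endpoints in $\Omega'$. As $\mathcal Mq\le D\le1$, Lemma 4.1 applies.

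Put $\gamma=\eta/4<1$. By Lemma 4.1(i) and the common compact support, $\gamma|w_k|\le D/2$ for large $k$. Then $p+\gamma w_k$ belongs to $\mathcal Z$ and takes values in $[0,1)$. The function

$$D_k=(p+\gamma w_k)(1-p-\gamma w_k)=D+\gamma(1-2p)w_k-\gamma^2w_k^2$$

lies between $D/4$ and $9D/4$. By Lemma 4.1(ii) and Lemma 2.2(ii),

$$D_k\rightsquigarrow\bar D=\mathcal M(m-c_n\gamma^2q).$$

The limit is balanced and lies between $D/2$ and $D$. It agrees with every $D_k$ outside a fixed compact subset of $\Omega$. Lemma 3.2, applied to $\bar D$ and $h_k=D_k/\bar D$, shows that $p+\gamma w_k$ is a balanced density for large $k$. Moreover $\int\bar D\le\Delta-c_n\gamma^2\Delta/2$. Hence, for large $k$,

$$\int D_k\le\Delta-c'\Delta^3, \tag{8}$$

where $c'>0$ depends only on $n$ and $|\Omega|$.

Starting from $p_1=p$, repeat this step to obtain balanced densities $p_{j+1}=p_j+u_j$. At step $j$, take $k\ge j$ so large that, in addition,

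$$\Big|\int u_j\Big|\le\epsilon2^{-j},\qquad\Big|\int u_jp_i\Big|\le2^{-j}\quad(i\le j).$$

This is possible by Lemma 2.2(ii). For $i<l$ we then have

$$\Big|\,\|p_l-p_i\|_2^2-\|p_l\|_2^2+\|p_i\|_2^2\,\Big|\le2^{2-i}.$$

In particular $\|p_l\|_2^2\ge\|p_i\|_2^2-2^{2-i}$. The norms are bounded, so they converge, and hence $(p_j)$ converges in $L^2(\Omega)$.

By Eq. (8), $\int p_j(1-p_j)\to0$. The limit is therefore the indicator of a Borel set $Y\subset\Omega$. Convergence also holds in $L^1$, so $1_Y\in\mathcal Z$ and $\big||Y|-\int p\big|\le\epsilon$.

Let $\Theta_j$ be the union of caps given by Lemma 4.1(iii) at step $j$. The bound on the radii shows that $\limsup_j\Theta_j$ has Hausdorff dimension zero. For $\theta$ outside this set,

$$|\hat u_j(r\theta)|\le2^{-j}(1+|r|)^{-j}$$

for all large $j$. The finitely many remaining $u_j$ belong to $C_c^\infty$. If $p$ is smooth, it follows that $\hat 1_Y(r\theta)=\hat p(r\theta)+\sum_j\hat u_j(r\theta)$ decays faster than every power of $|r|$. □

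We can now state the main result.

**Theorem 4.3.** *Let $n\ge2$. There are $c,C>0$, depending only on $n$, such that every bounded open set $Y_0\subset\mathbb R^n$ contains, for every $t>0$, a $t$-exact Borel set $Y$ with*

$$|Y_0\setminus Y|\le C\int_{Y_0}e^{-c\operatorname{dist}(x,\partial Y_0)/t}\,dx. \tag{9}$$

*For all $\theta$ outside a set of Hausdorff dimension zero, the measurement function $f_\theta$ of $Y$ agrees almost everywhere with a $C^\infty$ function.*

*Proof.* Scale to $t=1$ and apply Proposition 3.4. If $p=0$, take $Y=\emptyset$. Otherwise apply Proposition 4.2, with $\epsilon$ equal to the integral in Eq. (9). □

The right side of Eq. (9) tends to zero with $t$, and it is $O(t)$ if $Y_0$ has a Lipschitz boundary. Thus $|Y|>0$ when $Y_0$ is nonempty and $t$ is small. By scaling, $t$-exact sets of positive volume exist for every $t>0$.

Exactness also restricts the shape of a set. Below, $\operatorname{ch}$ denotes the convex hull.

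**Proposition 4.4.** *If $Y$ is $1$-exact and $|Y|>0$, then $1_Y=W*g$ for a compactly supported distribution $g$, and*

$$\operatorname{ch}\operatorname{supp}1_Y=\operatorname{ch}\operatorname{supp}g+\bar B_{1/2}. \tag{10}$$

*Proof.* Let $k\in\mathbb N$. The entire function $\hat 1_Y$ vanishes on the real sphere of radius $k$. The holomorphic function $R\mapsto\hat 1_Y(kRe_1)$ therefore vanishes on $SO(n)$, and hence on $SO(n,\mathbb C)$. So $\hat 1_Y$ vanishes on the complex quadric $\zeta\cdot\zeta=k^2$. These quadrics form the zero set of $\hat W$, which vanishes simply on each of them. It follows that $E=\hat 1_Y/\hat W$ is entire.

The inequality $|\sin\pi w|\ge2\operatorname{dist}(w,\mathbb Z)$, valid for complex $w$, gives

$$|\hat W(\zeta)|\ge c(1+|\zeta|)^{-2}\quad\text{if }|\zeta\cdot\zeta-k^2|\ge1\text{ for all }k\in\mathbb N. \tag{11}$$

Suppose instead that $|\zeta\cdot\zeta-k^2|<1$ for some $k$. The polynomial $P(\tau)=(\zeta+\tau e_1)\cdot(\zeta+\tau e_1)-k^2$ is monic and quadratic. The component of $\{|P|<1\}$ containing $0$ thus lies in $\{|\tau|\le4\}$. Eq. (11) applies to $\zeta+\tau e_1$ on the boundary of this component. By the maximum principle, in all cases

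$$|E(\zeta)|\le C(1+|\zeta|)^2e^{C|\operatorname{Im}\zeta|}.$$

The Paley–Wiener–Schwartz theorem gives $E=\hat g$ with $g$ compactly supported. For compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports (Hörmander, 1990, Theorem 4.3.3). This yields Eq. (10). □

**Corollary 4.5.** *Let $t>0$.*

(i) *Every $t$-exact set of positive volume has diameter greater than $t$.*

(ii) *In $\mathbb R^3$, every neighbourhood of a sphere of diameter $t$ contains a $t$-exact set of positive volume.*

(iii) *No finite union of polytopes of positive volume is $t$-exact. For $n\le3$, no convex body with interior points is $t$-exact.*

*Proof.* Take $t=1$. If the diameter is at most $1$, then Eq. (10) shows that $g$ is supported at one point. So $|\hat g|$ is the modulus of a nonzero polynomial, and $\hat W\hat g\notin L^2(\mathbb R^n)$ because $n\ge2$. This proves (i). Part (ii) follows from Example 2 and Proposition 4.2.

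By Eq. (10), the convex hull of the support of an exact set has a $C^1$ boundary, so it is not a polytope. Finally, let $Y$ be an exact convex body with $n\le3$. Choose $\theta$ such that neither supporting hyperplane with normal $\theta$ contains an $(n-1)$-dimensional face. Then $f_\theta$ is continuous, is supported on an interval $[a,b]$, and is $C^1$ on $(a,b)$.

By Eq. (10), a ball contained in $Y$ touches the hyperplane at level $a$. Hence $f_\theta(a+h)\ge ch^{(n-1)/2}\ge ch$ for small $h>0$. Consider the second central difference of $\sum_kf_\theta(\cdot+k)$ at $a$, with step $h$. The point $a$ contributes at least $ch$. The points of $a+\mathbb Z$ in $(a,b)$ contribute $o(h)$, and the others contribute nonnegative amounts. So the sum is not constant, a contradiction. □

## SMOOTHNESS OF THE MEASUREMENT FUNCTIONS

We now turn to the first question of the introduction. If zero variance is not required, the exceptional directions in Theorem 4.3 can be removed and the set can be made compact.

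**Theorem 5.1.** *Let $K$ be a nonempty compact subset of a bounded open set $Y_0\subset\mathbb R^n$. There is a compact set $Y$ with $K\subset Y\subset Y_0$ such that:*

(i) *$Y$ is the closure of its interior, and $\partial Y$ has Hausdorff dimension $n-1$;*

(ii) *$f_A\in C^\infty(\mathbb R^d)$ for every $1\le d<n$ and every orientation $A$.*

*Proof.* For $v\in\mathbb S$, write $X_vF(x)=\int F(x+\tau v)\,d\tau$. For (ii), it suffices to show that $X_v1_Y$ is smooth for every $v$. The other measurement functions are then obtained by further integration.

Let $\omega_j=(1,j,\dots,j^{n-1})$. For each $v$, the product $v\cdot\omega_j$ is a nonzero polynomial in $j$. Hence $v$ belongs to

$$\mathbb S_j=\{v\in\mathbb S:|v\cdot\omega_j|\ge1/j\}$$

for all large $j$.

Choose $p_0\in C_c^\infty(Y_0)$ with $0\le p_0\le1$ and $p_0=1$ near $K$. Define recursively

$$p_j(x)=\int_0^{p_{j-1}(x)}\beta_j(\lambda_j\omega_j\cdot x-u)\,du.$$

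Here $\beta_j\ge0$ is smooth and $1$-periodic, has mean one, and is supported within distance $\delta_j$ of $\mathbb Z$. We choose $\lambda_j$ first and $\delta_j$ afterwards. The function $p_j$ is smooth, takes values in $[0,1]$, and agrees with $p_{j-1}$ wherever the latter is $0$ or $1$.

Put $\Psi_0=\omega_j\cdot x$ and $\Psi_1=\Psi_0-p_{j-1}/\lambda_j$. Fix $\rho\in C_c^\infty(\mathbb R^n)$ equal to $1$ on $\operatorname{supp}p_0$. The Fourier series of $\beta_j$ gives

$$p_j-p_{j-1}=\sum_{k\ne0}\frac{\hat\beta_j(k)}{2\pi ik}\,\rho\,\big(e^{2\pi ik\lambda_j\Psi_0}-e^{2\pi ik\lambda_j\Psi_1}\big),\qquad|\hat\beta_j(k)|\le1.$$

For large $\lambda_j$ and $v\in\mathbb S_j$, both phases satisfy $|v\cdot\nabla\Psi_i|\ge1/(2j)$. Their derivatives of each order are bounded uniformly in $\lambda_j\ge1$. Integrating by parts $j+1$ times along $v$ yields

$$\big\|X_v\big(\rho\,e^{2\pi ik\lambda_j\Psi_i}\big)\big\|_{C^j}\le\frac{C_j}{|k|\lambda_j},$$

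where $C_j$ does not depend on $k$, $\lambda_j$ or $v\in\mathbb S_j$. We may thus fix $\lambda_j$ so that, whatever $\beta_j$ is,

$$\|X_v(p_j-p_{j-1})\|_{C^j}\le2^{-j}\qquad(v\in\mathbb S_j). \tag{12}$$

Let $\Gamma_0=\operatorname{supp}p_0$. Let $\Gamma_j$ be the compact set of those $x\in\Gamma_{j-1}$ for which $\lambda_j\Psi_0(x)$ or $\lambda_j\Psi_1(x)$ is within $\delta_j$ of $\mathbb Z$. Since $p_j$ is the integral of $\beta_j$ from $\lambda_j\Psi_1$ to $\lambda_j\Psi_0$, induction shows that $p_j\in\{0,1\}$ outside $\Gamma_j$.

As $\delta_j\downarrow0$, the set $\Gamma_j$ decreases to a compact subset of finitely many smooth hypersurfaces. Also, both phases are strictly monotone, with the above derivative bound, along every line with direction in $\mathbb S_j$. We may therefore take $\delta_j$ so small that:

- $\Gamma_j$ is covered by balls whose radii satisfy $\sum r_i^{\,n-1+1/j}\le1/j$;
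- $\Gamma_j$ meets every line with direction in $\mathbb S_j$ in a set of length at most $1/j$.

Then $\Gamma=\bigcap_j\Gamma_j$ has Hausdorff dimension at most $n-1$ and meets every line in a null set. Each point outside $\Gamma$ has a neighbourhood on which $p_j$ is identically $0$ for all large $j$, or identically $1$ for all large $j$. Let $Y$ be the closure of the open set of points of the second kind.

We have $K\subset Y\subset\Gamma_0$ and $\partial Y\subset\Gamma$. The boundary of a bounded set with interior points has dimension at least $n-1$, so (i) follows. Finally, $p_j\to1_Y$ almost everywhere on every line, so $X_vp_j\to X_v1_Y$ pointwise. By Eq. (12), this convergence holds in $C^N$ for every $N$ and every $v$. □

For this solid, Eq. (3) gives $\operatorname{var}(\hat V_t)=O(t^N)$ for every $N$ and every orientation. By Soto (2025a, Corollary 4.4), the kernel estimators on perturbed grids attain $O(t^{2s})$ for every kernel smoothness $s>d/2$. The constants depend on the orientation.

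The last result shows that an exact set must have exceptional directions.

**Theorem 5.2.** *Let $Y$ be $t$-exact with $|Y|>0$. There is a dense $G_\delta$ set of directions $\theta$ for which $f_\theta\notin\varepsilon_s$ for every $s>(n+1)/2$.*

*Proof.* Take $t=1$. The sets

$$\big\{\theta:|\hat 1_Y(r\theta)|\le N(1+|r|)^{-(n+1)/2-1/N}\text{ for all }r\in\mathbb R\big\},\qquad N\in\mathbb N,$$

are closed. By Baire's theorem, it suffices to show that they have empty interior. Suppose, to the contrary, that for some $s>(n+1)/2$,

$$|\hat 1_Y(\xi)|\le C(1+|\xi|)^{-s} \tag{13}$$

in an open double cone with axis $\theta_0$.

Write $1_Y=W*g$, and let $a$ be the maximum of $z\cdot\theta_0$ over $\operatorname{supp}g$. For small $\epsilon>0$, choose a smooth cutoff $\chi$ that is supported close to $\theta_0/2$ and equals $1$ near $\{y\in\bar B_{1/2}:y\cdot\theta_0\ge1/2-\epsilon\}$. Then

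$$1_Y=(\chi W)*g\quad\text{in the half-space }H=\{x:x\cdot\theta_0>a+1/2-\epsilon\}.$$

The distribution $W$ is annihilated by the vector fields $y_i\partial_j-y_j\partial_i$. Its wave front set over a point $y\ne0$ therefore contains only multiples of $y$ (Hörmander, 1990, Theorem 8.3.1). For small $\epsilon$, it follows that $\widehat{\chi W}$ decays rapidly outside a closed double cone strictly inside the cone of Eq. (13). The same holds for $\widehat{\chi W}\,\hat g$, because $\hat g$ has polynomial growth.

Let $\rho\in C_c^\infty(H)$. Multiplication by $\rho$ preserves rapid decay outside any slightly larger cone (Hörmander, 1990, Lemma 8.1.1). Inside that cone, $\widehat{\rho1_Y}=\hat\rho*\hat 1_Y$ is $O(|\xi|^{-s})$ by Eq. (13). Hence $\rho1_Y$ belongs to the Sobolev space $H^\alpha(\mathbb R^n)$ for some $\alpha\in(1/2,1)$.

We finish with a standard argument for integer-valued functions (see Brezis, 2002). For compact $K\subset H$,

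$$\int_K|1_Y(x+h)-1_Y(x)|\,dx=\int_K|1_Y(x+h)-1_Y(x)|^2dx=O(|h|^{2\alpha})=o(|h|).$$

The distributional gradient of $1_Y$ thus vanishes in $H$. Since $Y$ is bounded, $1_Y=0$ almost everywhere in $H$. But by Eq. (10), the support of $1_Y$ reaches the level $x\cdot\theta_0=a+1/2$. This is a contradiction. □

## CONCLUSIONS

For $1\le d<n$, a bounded Borel set of positive volume can have zero Cavalieri variance in all orientations at a prescribed spacing if and only if $d=1$. In that case such sets approximate every bounded open set in volume as the spacing tends to zero. No positive lower bound on the variance, even after averaging over directions, can therefore hold for all bounded measurable solids at a given spacing.

Concerning the Fourier-decay classes, a compact solid can belong to all of them in every orientation. A set of positive volume with zero variance can do so in almost every direction. In a residual set of directions, however, its decay exponent is at most $(n+1)/2$, the exponent of a ball.

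Our construction of exact sets gives no regularity beyond Borel measurability. We do not know whether an exact set of positive volume can be Jordan measurable or have finite perimeter, or whether it can be convex when $n\ge4$. We also leave open the sharpness of the exponent in Theorem 5.2 and the infimum of the possible diameters for $n\ne3$.
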